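# AN EXACT PENALTY ALGORITHM FOR DEFINABLE EQUALITY CONSTRAINED PROBLEMS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a trust-region and linesearch algorithm for minimizing $f$ subject to $h=0$, with merit function $f+r\|h\|$. We assume that the iterates are bounded and that $f$ and $h$ are continuously differentiable and definable in an o-minimal structure on a ball containing the iterates. Polynomial and real analytic data qualify. We assume no constraint qualification and no bound on multipliers or Hessian approximations.

We prove that the penalty parameter is bounded if and only if every accumulation point is feasible and an exact penalty inequality holds along the iterates near it. Every accumulation point is then a Karush-Kuhn-Tucker point. In particular, it suffices that the accumulation points be feasible and calm.

If the parameter is unbounded, every accumulation point of the iterates at which it is increased is stationary for $\|h\|^2$. It is also stationary for $f$ on a manifold from a finite family that does not depend on $f$. For twice continuously differentiable data, a variant of the algorithm gives the second-order necessary condition on that manifold.

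**Key Words:** Calmness, Equality Constraints, Exact Penalty, Global Convergence, O-minimal Structure, Stratification.

**AMS subject classification:** 65K05, 90C30, 90C55, 03C64.

## 1. Introduction

Consider the problem

$$(EQCP)\qquad \text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. The columns of $\nabla h(x)$ are the constraint gradients, and $\|\cdot\|$ is the Euclidean norm. When these gradients may be linearly dependent, a penalty method raises two questions. When does its penalty parameter stay bounded? What has it computed if the parameter diverges?

El Hallabi [11] considers a hybrid trust-region and linesearch method. His main results state that its penalty parameter is bounded and that its iterates are not bounded away from stationarity. In place of linear independence, he makes assumptions on the run. The iterates and multipliers are bounded, the Hessian approximations are bounded along the steps, $\nabla h\ne0$ at accumulation points, and the normal step is $O(\|\nabla h(x_k)h(x_k)\|)$. Some restriction is unavoidable, since the problem of minimizing $x$ subject to $x^2=0$ has no Karush-Kuhn-Tucker (KKT) point.

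A first approach to bounding the parameter is to impose a constraint qualification. The weakest one that we know to be used for this purpose is the inequality $\|\nabla h(x)h(x)\|\ge\eta\|h(x)\|$, or the closely related error bound

$$\operatorname{dist}(x,h^{-1}(0))\le\kappa\|h(x)\|\quad\text{for all } x \text{ near } x_*. \tag{1.1}$$

Zuo, Lin, Liu and Xu [18] use it for an exact penalty method, and Kanzow and Krüger [14] use it to bound augmented Lagrangian multipliers.

A second approach, due to Fernández and Solodov [12], assumes second-order sufficiency and a good primal-dual starting point. A third solves the penalty subproblems globally. Boundedness of the parameters is then tied to global exactness (see Dolgopolik [8]).

The natural hypothesis is simply that an exact penalty parameter exists. We call a feasible point $x_*$ *calm* if, for some $\kappa\ge0$,

$$f(x)+\kappa\|h(x)\|\ge f(x_*)\quad\text{for all } x\text{ near } x_*. \tag{1.2}$$

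The name is justified by Burke [5]. At a local minimizer, both (1.1) and second-order sufficiency imply (1.2). Calmness is strictly weaker than either: take $f=x_1^4-x_2^3$ and $h=x_2^3$ at the origin. The difficulty is that (1.2) compares function values, whereas a local method can be trapped at infeasible stationary points of the merit function. The usual SQP penalty updates can also diverge at calm points (Section 8).

For the second question, the known answers are Fritz John type conditions (El-Alem [10]) and sequential optimality conditions [1], [2]. These are turned into KKT conditions by a constraint qualification. Without one, the Fritz John and approximate KKT conditions may hold at every feasible point, for every objective.

We answer both questions for definable data and bounded iterates. Our results are as follows.

1. The penalty parameter is bounded if and only if each accumulation point is feasible and satisfies (1.2) along the iterates (Theorem 6.3). It is therefore bounded whenever the accumulation points are calm. When it is bounded, all accumulation points are KKT points (Theorem 6.1).
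2. If it is unbounded, the iterates at which it is increased accumulate only in the set $\{\nabla h\,h=0\}$. Each such accumulation point is stationary for $f$ on its stratum in a fixed finite partition of that set (Theorem 6.2). Only $h$ has to be definable here, and the problem may be infeasible. With $C^2$ data and negative curvature steps, the second-order necessary condition also holds on the stratum.

The first result rests on a gradient inequality for $f+r\|h\|$ that is uniform in $r$ (Proposition 5.1). It extends the inequality of Bochnak and Łojasiewicz [4] for a single function. A Łojasiewicz inequality was used earlier in [2] to prove asymptotic complementarity.

The first-order part of the second result is closely related to Thom's condition $(a_f)$, established for definable functions by Loi [15, Theorem 2.2]. Basu and Mohammad-Nezhad [3] obtain stratified criticality for limits of central paths when the constraints are in general position. Schechtman [17] applies Thom's condition to limits of gradients. We know of no earlier source for the second-order part.

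Our algorithm is not that of [11], and its ingredients are classical. Controlling the parameter by a test function follows Glad and Polak [13], and related steering rules appear in [7]. Safeguarding a quadratic step by a linear model step follows [6]. Compared with [11], we drop every assumption on the run except boundedness of the iterates, and we add definability.

Section 2 defines stationarity. Sections 3 and 4 give the algorithm and the hypotheses. Section 5 contains the descent properties and the uniform inequality. Global convergence is proved in Section 6, and the usual local rate in Section 7. Section 8 gives examples and Section 9 concluding remarks.

## 2. Stationarity

Fix an open ball $X\subset\mathbb R^n$ and put

$$v(x)=\|h(x)\|,\qquad F=\{x\in X: h(x)=0\},\qquad Z=\{x\in X:\nabla h(x)h(x)=0\}.$$

Thus $Z\supset F$ is the set of stationary points of $v^2$ in $X$. Where $v>0$, we have $\nabla v=\nabla h\,h/v$.

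**DEFINITION 2.1.** *A point $x$ is a KKT point if $h(x)=0$ and $\nabla f(x)+\nabla h(x)\lambda=0$ for some $\lambda\in\mathbb R^m$.*

"Definable" refers to one fixed o-minimal structure on the real field. Semialgebraic functions are definable in every such structure. Restrictions to $X$ of real analytic functions on $\mathbb R^n$ are definable in $\mathbb R_{\rm an}$. We use the following facts [9].

- **(O1)** Sets described by first-order formulas in definable sets are definable. This covers closures, derivatives, infima and limits. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(O2)** The domain of a definable function of one variable splits into finitely many points and open intervals on which the function is $C^2$ and monotone. In particular, one-sided limits exist in $[-\infty,\infty]$.
- **(O3)** A definable family of nonempty sets has a definable selection.
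- **(O4)** A definable set has a finite cylindrical decomposition into $C^2$ cells on which given definable maps are $C^2$. A cell of dimension $d$ is a connected $C^2$ submanifold, definably $C^2$-diffeomorphic to an open subset of $\mathbb R^d$. A nonempty definable set $A$ has finitely many connected components, all definable, and $\dim(\overline A\setminus A)<\dim A$.

The next two lemmas use standard arguments. Lemma 2.1(c) is the inequality of [4], and Lemma 2.2 is a variant of [15, Lemma 1.8].

**LEMMA 2.1.**

*(a) If $A$ is definable and $x\in\overline A\setminus A$, there is a definable $C^1$ curve $y:(0,t_0)\to A$ with $\|y(t)-x\|=t$ and $\|y'(t)\|\to1$ as $t\downarrow0$.*

*(b) If $a$ is positive and definable and $a(t)=O(t)$ as $t\downarrow0$, then $a'(t)>0$ for small $t$, and $a(t)\le(1+o(1))\,t\,a'(t)$.*

*(c) If $h$ is $C^1$ and definable on $X$, and $x\in X$, then*
$$|v(y)-v(x)|\le2\|\nabla v(y)\|\,\|y-x\|$$
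*for all $y$ near $x$ with $v(y)>0$.*

*Proof.* (a) By (O1), the distances from $x$ to points of $A$ cover an interval $(0,t_0)$. Select $y(t)$ by (O3) and reduce $t_0$ so that $y$ is $C^1$. Each component of $y'$ has a limit. By l'Hôpital's rule, $\lim y'(t)=\lim (y(t)-x)/t$, which is a unit vector.

(b) The bounded function $a(t)/t$ is monotone near zero. If it is nondecreasing, then $ta'\ge a$. Otherwise it has a finite positive limit at zero, and $a'$ has the same limit.

(c) Suppose not. Apply (a) to the set of points violating the inequality, and (b) to $a(t)=|v(y(t))-v(x)|$. This gives $a(t)\le(1+o(1))\,t\,\|\nabla v(y(t))\|$, a contradiction. □

**LEMMA 2.2.** *Let $I$ be an open interval and let $u:I\times(1,\infty)\to\mathbb R$ be definable. Assume that $u(t,r)\to0$ as $r\to\infty$, for every $t$. Then, for all but finitely many $t$, the function $u$ is $C^2$ near $(t,r)$ for large $r$, and $\partial_tu(t,r)$ and $\partial_t^2u(t,r)$ tend to zero.*

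*Proof.* By (O4), after removing finitely many values of $t$, the function $u$ is $C^2$ on a region $r>R(t)$ with $R$ continuous.

Suppose that $\lim_r\partial_tu(t,r)\neq0$ for infinitely many $t$. Then this holds on an interval. On that interval, select definable functions $c(t)>0$ and $R_1(t)\ge R(t)$ such that $|\partial_tu(t,r)|\ge c(t)$ for $r>R_1(t)$. They are continuous on some $[t_1,t_2]$ with $t_1<t_2$. For large $r$, the mean value theorem gives
$$|u(t_2,r)-u(t_1,r)|\ge(t_2-t_1)\min_{[t_1,t_2]}c,$$
which contradicts the hypothesis. The same argument applied to $\partial_tu$ gives the assertion on $\partial_t^2u$. □

Let $q\in\{1,2\}$ and let $h$ be $C^q$. For a vector $g$, a symmetric matrix $H$ and a point $y\in X$ with $v(y)>0$, put

$$e_1(g,H,y,r)=\|g+r\nabla v(y)\|,\qquad e_2=e_1+\max\{0,-\lambda_{\min}(H+r\nabla^2v(y))\}.$$

For $x\in Z$, let $\mathcal J_q(x)$ be the set of pairs $(g,H)$ such that $e_q(g,H,y_j,r_j)\to0$ for some $y_j\to x$ and $r_j\to\infty$. This set does not involve $f$.

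**PROPOSITION 2.1.** *Let $h$ be $C^q$ and definable on $X$. Then $Z$ has a finite partition into connected definable $C^2$ manifolds, called strata, with the following property. If $\gamma$ is a $C^2$ curve in a stratum and $(g,H)\in\mathcal J_q(\gamma(0))$, then*

$$g^T\gamma'(0)=0,\qquad\text{and, if } q=2,\qquad \gamma'(0)^TH\gamma'(0)+g^T\gamma''(0)\ge0. \tag{2.1}$$

*Proof.* We show by induction on the dimension that every definable subset of $Z$ has such a partition. Dimension zero is trivial. By (O4), it suffices to treat a cell $S=\psi(D)\subset Z$, where $D\subset\mathbb R^d$ is open and $\psi$ is a definable $C^2$ diffeomorphism.

Let $B$ be the set of $\xi\in D$ such that (2.1) fails at $\psi(\xi)$, for some pair and some curve in $S$. It is enough to test curves of the form $\psi(\xi+tu+t^2w)$, so $B$ is definable.

We claim that $B$ has empty interior. Granting this, the components of $\psi(D\setminus\overline B)$ serve as strata. The remainder $\psi(D\cap\overline B)$ has dimension less than $d$, and the induction hypothesis applies to it.

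Suppose that $B$ has interior points. By (O3) and (O4), violating pairs $(g,H)$ can be selected definably and continuously on an open subset of $B$. Fix $\xi$ in that subset and a violating curve $\gamma(t)=\psi(\xi+tu+t^2w)$. Write $(g(t),H(t))\in\mathcal J_q(\gamma(t))$ for the selected pair. By continuity, one of the following holds throughout an open interval $I$ containing zero:

$$g^T\gamma'\ne0,\qquad\text{or}\qquad q=2\ \text{ and }\ \gamma'^TH\gamma'+g^T\gamma''<0. \tag{2.2}$$

Consider the definable function of $(t,r)$
$$\inf\{\|y-\gamma(t)\|+e_q(g(t),H(t),y,r):\ y\in X,\ v(y)>0\}.$$
For fixed $t$, its lower limit as $r\to\infty$ is zero. By (O2), its limit is zero. Select definably a point $y(t,r)$ that attains the infimum to within $1/r$, and put
$$G(t,r)=r\,[\,v(y(t,r))-v(\gamma(t))\,].$$
We have $y(t,r)\to\gamma(t)$ and $r\nabla v(y(t,r))\to-g(t)$. Lemma 2.1(c) therefore gives $G(t,r)\to0$ for each $t$.

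Apply Lemma 2.2 to $G$ and to the components of $y-\gamma$. We obtain a point $t\in I$ at which
$$\partial_ty\to\gamma',\qquad \partial_t^2y\to\gamma'',\qquad \partial_tG\to0,\qquad \partial_t^2G\to0 .$$
The function $v\circ\gamma$ is constant, because the gradient of $v^2$ vanishes on $Z$. Hence
$$0=\lim\partial_tG=\lim r\nabla v(y)^T\partial_ty=-g^T\gamma'.$$
If $q=2$, we also have
$$0=\lim\partial_t^2G=\lim\left[\partial_ty^T\,r\nabla^2v(y)\,\partial_ty+r\nabla v(y)^T\partial_t^2y\right]\ge-\gamma'^TH\gamma'-g^T\gamma''.$$
This contradicts (2.2). □

We fix such a partition. It depends only on $h$, $X$ and $q$.

**DEFINITION 2.2.** *A point $x\in Z$ is stratified stationary of order $q$ if every $C^2$ curve $\gamma$ in its stratum with $\gamma(0)=x$ satisfies $(f\circ\gamma)'(0)=0$ and, when $q=2$, $(f\circ\gamma)''(0)\ge0$.*

Let $E$ be the union of the boundaries of the strata, taken relative to $Z$. Let $T(x)$ be the tangent cone to $F$ at $x$. Abadie's condition is $T(x)=\ker\nabla h(x)^T$. Guignard's weaker condition is that these two cones have the same polar.

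**COROLLARY 2.1.** *The set $E\cap F$ is nowhere dense in $F$. Moreover:*

*(a) If $x\in F\setminus E$ is stratified stationary, then $\nabla f(x)$ is orthogonal to $T(x)$. In particular, $x$ is a KKT point if Guignard's condition holds at $x$.*

*(b) Let $q=2$ and let $f$ be $C^2$. For almost every $a\in\mathbb R^n$, each point of $F\setminus E$ that is stratified stationary of order two for $f(x)+a^Tx$ is a strict local minimizer of this function on $F$.*

*Proof.* The strata are locally closed, so their boundaries are nowhere dense in $Z$. The function $v$ is constant on each stratum and so takes finitely many values on $Z$. Hence $F$ is open in $Z$, which proves the first assertion.

Near $x\in F\setminus E$, the set $F$ coincides with the stratum of $x$. This proves (a).

For (b), consider the $C^1$ map $(x,w)\mapsto w-\nabla f(x)$ on the normal bundle of a stratum, which has dimension $n$. By Sard's theorem, almost every $a$ is a regular value for all strata. For such $a$, every critical point of $f(x)+a^Tx$ on a stratum is nondegenerate. The second-order necessary condition then implies strict local minimality. □

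## 3. An exact penalty algorithm

The algorithm has a first-order version ($q=1$) and a version with negative curvature steps ($q=2$). Choose $c_1,c_2\in(0,1)$, $\tau>0$, $0<\delta_{\min}\le\delta_{\max}$, and any norm $\|\cdot\|_p$ on $\mathbb R^n$.

**3.1. Merit function and model.** Put
$$P_r(x)=f(x)+rv(x),\qquad \ell_r(x;s)=f(x)+\nabla f(x)^Ts+r\|h(x)+\nabla h(x)^Ts\|,$$
$$\chi_r(x)=P_r(x)-\min_{\|s\|_p\le\delta_{\min}}\ell_r(x;s).$$
The function $\chi_r$ is continuous and nonnegative. It vanishes exactly when $s=0$ minimizes the convex function $\ell_r(x;\cdot)$. If $v(x)>0$, this means that $\nabla P_r(x)=0$. If $v(x)=0$, it means that $x$ is a KKT point with a multiplier of norm at most $r$.

**3.2. Penalty test.** The test at $(x,r)$ is

$$v(x)>0\qquad\text{and}\qquad\|\nabla P_r(x)\|\le\frac{\tau}{r}\,v(x). \tag{3.1}$$

When $q=2$, we also use

$$\lambda_{\min}(\nabla^2P_r(x))\ge-\tau/r. \tag{3.2}$$

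**3.3. Ordinary step.** Write $P=P_{r_k}$. Choose $\delta_k\in[\delta_{\min},\delta_{\max}]$ and a minimizer $s_k$ of $\ell_{r_k}(x_k;s)$ subject to $\|s\|_p\le\delta_k$. Put $pred_k=P(x_k)-\ell_{r_k}(x_k;s_k)$, and stop if $pred_k=0$.

Otherwise, let $t_k$ be the first of $1,\frac12,\frac14,\dots$ such that

$$P(x_k+ts_k)\le P(x_k)-c_1\,t\,pred_k, \tag{3.3}$$

and put $x_k^C=x_k+t_ks_k$. Next choose any candidate $\hat x_k$, for example an SQP point computed with an arbitrary matrix $B_k$. Set $x_{k+1}=\hat x_k$ if

$$P(x_k)-P(\hat x_k)\ge c_2\,[P(x_k)-P(x_k^C)], \tag{3.4}$$

and $x_{k+1}=x_k^C$ otherwise.

**3.4. Curvature step.** Let $s_k$ be a unit eigenvector for the least eigenvalue of $\nabla^2P(x_k)$, with $\nabla P(x_k)^Ts_k\le0$. Set $x_{k+1}=x_k+t_ks_k$, where $t_k$ is the first of $1,\frac12,\frac14,\dots$ such that

$$P(x_k+ts_k)\le P(x_k)-\frac{\tau t^2}{4r_k}. \tag{3.5}$$

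**3.5. Definition of the algorithm.** Start from any $x_0$ and any $r_0>0$. Iteration $k$ is of one of three types.

- **Ordinary iteration.** If (3.1) fails at $(x_k,r_k)$, take the step of Section 3.3 and keep $r_{k+1}=r_k$.
- **Curvature iteration.** If $q=2$, (3.1) holds and (3.2) fails, take the step of Section 3.4 and keep $r_{k+1}=r_k$.
- **Update iteration.** In the remaining case, set $x_{k+1}=x_k$ and $r_{k+1}=2r_k$.

If the algorithm stops, then $\chi_{r_k}(x_k)=0$ and (3.1) fails, so $x_k$ is a KKT point. From now on, we assume that it does not stop. We write $N$ for the set of update iterations.

## 4. Hypotheses

Each result below specifies which of the following hypotheses it uses.

- **H.1)** The functions $f$ and $h$ are $C^q$ on $\mathbb R^n$.
- **H.2)** The iterates lie in a compact subset of the open ball $X$.
- **H.3)** The restriction of $h$ to $X$ is definable.
- **H.4)** The restriction of $f$ to $X$ is definable in the same structure.

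**REMARK 4.1.** For real analytic data, these hypotheses reduce to boundedness of the iterates.

## 5. Descent properties

We first show that the steps give a locally uniform decrease.

**LEMMA 5.1.** *Assume H.1, and fix $r>0$ and $\bar x\in\mathbb R^n$.*

*(a) If $\chi_r(\bar x)>0$, there is $\omega>0$ such that every ordinary iteration with $r_k=r$ and $x_k$ near $\bar x$ reduces $P_r$ by at least $\omega$.*

*(b) If $q=2$ and $v(\bar x)>0$, the same conclusion holds for curvature iterations.*

*In particular, both linesearches terminate.*

*Proof.* (a) Near $\bar x$ we have $pred_k\ge\chi_r(x_k)\ge\chi_r(\bar x)/2$. The model is convex and the gradients are uniformly continuous on compact sets. Hence
$$P_r(x_k+ts_k)\le P_r(x_k)-t\,pred_k+o(t),$$
uniformly for $x_k$ near $\bar x$. Thus (3.3) holds for all $t\le t_*$, for some $t_*\in(0,1]$ independent of $k$. The decrease is at least $c_1c_2t_*\chi_r(\bar x)/4$.

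(b) The function $P_r$ is $C^2$ near $\bar x$, and (3.2) fails. Hence
$$P_r(x_k+ts_k)\le P_r(x_k)-\frac{\tau t^2}{2r}+o(t^2),$$
again uniformly. So $t_k$ is bounded away from zero, and (3.5) gives the assertion. □

The next proposition is the main tool. If $P_r$ were convex, it would hold with $\varepsilon=0$. What matters is that one neighborhood serves for all $r\ge r_0$.

**PROPOSITION 5.1.** *Assume H.1, H.3 and H.4. Let $x_*\in F$ and $\varepsilon\in(0,1)$. There is a neighborhood $U$ of $x_*$ such that*

$$f(x)+(1-\varepsilon)\,r\,v(x)-f(x_*)\le(1+\varepsilon)\,\|\nabla P_r(x)\|\,\|x-x_*\| \tag{5.1}$$

*for all $r\ge r_0$ and all $x\in U$ with $v(x)>0$.*

*Proof.* Let $A$ be the set of infeasible $x\in X$ at which (5.1) fails for some $r\ge r_0$. This set is definable and does not contain $x_*$. Suppose that $x_*\in\overline A$. Take the curve $y$ of Lemma 2.1(a), and put
$$a(t)=v(y(t))>0,\qquad b(t)=f(x_*)-f(y(t)).$$
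Both functions are definable, $C^1$ and $O(t)$. For every $r$,

$$ra'(t)-b'(t)=\nabla P_r(y(t))^Ty'(t). \tag{5.2}$$

We claim that

$$(1-\varepsilon)ra-b\le(1+o(1))\,t\,\max\{0,\,ra'-b'\}\qquad\text{for all } r\ge r_0, \tag{5.3}$$

where the term $o(1)$ does not depend on $r$. By (O1), either $b<0$ for all small $t$, or $b\ge0$ for all small $t$.

In the first case, apply Lemma 2.1(b) to $a$ and to $-b$. This gives $ra-b\le(1+o(1))\,t\,(ra'-b')$, and hence (5.3).

In the second case, $b$ is nondecreasing near zero. The definable function $\mu=b'/a'$ is therefore nonnegative and has a limit $\mu_0\in[0,\infty]$. We show that, for small $t$ and all $r\ge r_0$,

$$(1-\varepsilon)ra-b\le\max\{0,r-\mu\}\,a. \tag{5.4}$$

If $\mu_0=0$, then $\mu\le\varepsilon r_0\le\varepsilon r$ for small $t$, and (5.4) follows from $b\ge0$.

If $\mu_0>0$, then $\mu(s)\ge(1-\varepsilon)\mu(t)$ for $0<s\le t$ and small $t$. For finite $\mu_0$, this follows from convergence. For $\mu_0=\infty$, it holds because $\mu$ is decreasing near zero by (O2). Therefore
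$$b(t)=\int_0^t\mu(s)a'(s)\,ds\ge(1-\varepsilon)\mu(t)a(t),$$
which again gives (5.4).

Now $a\le(1+o(1))ta'$ and $(r-\mu)a'=ra'-b'$, so (5.4) implies (5.3).

Since $\|y'\|\to1$, relations (5.2) and (5.3) show that, for small $t$, inequality (5.1) holds at $y(t)$ for every $r\ge r_0$. This contradicts $y(t)\in A$. □

Consequently, near a feasible point, the test holds only where the current parameter is at best barely exact.

**COROLLARY 5.1.** *Assume H.1, H.3 and H.4. Let $x_*\in F$ and $\theta\in(0,1)$. There is a neighborhood $U$ of $x_*$ such that, whenever $x\in U$ and $r\ge r_0$ satisfy (3.1),*

$$f(x)+\theta\,r\,v(x)<f(x_*). \tag{5.5}$$

*Proof.* Choose $\varepsilon\in(0,1-\theta)$. Shrink the neighborhood of Proposition 5.1 so that $(1+\varepsilon)\tau\|x-x_*\|<(1-\varepsilon-\theta)r_0^2$ on it. By (3.1), the right-hand side of (5.1) is then less than $(1-\varepsilon-\theta)rv(x)$. □

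The last lemma covers points that need not be minimizers. Part (a) is well known. Part (b) is a real form of the classical criterion that a variety is smooth where its dimension equals that of its Zariski tangent space.

**LEMMA 5.2.** *Assume H.1 and let $x_*\in F$.*

*(a) If (1.1) holds with $\kappa>0$, then $\|\nabla v(x)\|\ge1/(2\kappa)$ for all infeasible $x$ near $x_*$.*

*(b) If $h$ is analytic near $x_*$ and Abadie's condition holds at $x_*$, then (1.1) holds.*

*Proof.* (a) Let $z$ be a feasible point nearest to $x$. As $x\to x_*$, we have $h(x)=\nabla h(x)^T(x-z)+o(\|x-z\|)$. Multiplying by $h(x)^T/v(x)$ gives $v(x)\le(\|\nabla v(x)\|+o(1))\,\kappa\,v(x)$.

(b) Let $h_I$ consist of a maximal set of components of $h$ whose gradients are independent at $x_*$. In a small ball $W$ about $x_*$, the equation $h_I=0$ defines a connected analytic manifold $M\supset F\cap W$. By Abadie's condition, $\dim M=\dim T(x_*)$.

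The set $C=\{(t,u):t>0,\ x_*+tu\in F\cap W\}$ is definable in $\mathbb R_{\rm an}$ and has dimension $\dim(F\cap W)+1$. Since $\{0\}\times T(x_*)\subset\overline C\setminus C$, fact (O4) gives $\dim(F\cap W)\ge\dim M$.

Thus $h$ vanishes on an open subset of $M$, and hence on all of $M$ by analyticity. The error bound for the regular system $h_I=0$ now gives (1.1). □

## 6. Global convergence

We begin with the bounded case, where the argument is standard.

**THEOREM 6.1.** *Assume H.1, and suppose that $\{r_k\}$ is bounded, with final value $\bar r$. Then every accumulation point $x_*$ of $\{x_k\}$ is a KKT point with a multiplier of norm at most $\bar r$. Moreover, $P_{\bar r}(x_k)\ge f(x_*)$ for all large $k$.*

*Proof.* The sequence $P_{\bar r}(x_k)$ is eventually nonincreasing, so it converges to $P_{\bar r}(x_*)$. Take a subsequence converging to $x_*$ whose iterations are all of the same type.

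Suppose they are ordinary iterations. Lemma 5.1(a) gives $\chi_{\bar r}(x_*)=0$. If $x_*$ were infeasible, we would have $\nabla P_{\bar r}(x_*)=0$, and (3.1) would hold near $x_*$. This is impossible at ordinary iterations. So $x_*$ is feasible, and it is a KKT point with a multiplier of norm at most $\bar r$.

Suppose they are curvature iterations. Lemma 5.1(b) gives $v(x_*)=0$. By (3.1), the vectors $\lambda_k=\bar r\,h(x_k)/v(x_k)$ satisfy $\nabla f(x_k)+\nabla h(x_k)\lambda_k\to0$ along the subsequence. Any of their accumulation points is a multiplier of norm $\bar r$.

In both cases $P_{\bar r}(x_*)=f(x_*)$, which gives the last assertion. □

The next theorem describes what is computed when the parameter diverges.

**THEOREM 6.2.** *Assume H.1–H.3, and suppose that $\{r_k\}$ is unbounded. Then $\{x_k:k\in N\}$ has an accumulation point. Let $x_*$ be the limit of any subsequence $\{x_k:k\in J\}$ with $J\subset N$.*

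*(a) The point $x_*$ lies in $Z$ and is stratified stationary of order $q$. If $q=2$, the Hessian of $v^2$ at $x_*$ is positive semidefinite.*

*(b) If H.4 also holds and $x_*$ is feasible, then*

$$\liminf_{k\in J}\ \frac{f(x_*)-f(x_k)}{r_k\,\|h(x_k)\|}\ \ge\ 1. \tag{6.1}$$

*In particular, $x_*$ is not calm.*

*Proof.* The set $N$ is infinite, so H.2 gives an accumulation point in $X$. By (3.1),

$$\nabla f(x_k)+r_k\nabla v(x_k)\to0,\qquad\text{and hence}\qquad\nabla v(x_k)\to0\qquad(k\in J). \tag{6.2}$$

Since $\nabla h\,h=v\nabla v$, it follows that $x_*\in Z$.

If $q=1$, then (6.2) shows that $(\nabla f(x_*),0)\in\mathcal J_1(x_*)$. If $q=2$, then (6.2) and (3.2) show that $(\nabla f(x_*),\nabla^2f(x_*))\in\mathcal J_2(x_*)$. In either case, Proposition 2.1 and the chain rule give stratified stationarity of order $q$.

Let $q=2$. A feasible point minimizes $v^2$, so the Hessian is positive semidefinite there. At an infeasible $x_*$, dividing (3.2) by $r_k$ and passing to the limit gives $\nabla^2v(x_*)\succeq0$. The Hessian of $v^2$ at $x_*$ equals $2v(x_*)\nabla^2v(x_*)$. This proves (a).

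For (b), fix $\theta\in(0,1)$. By Corollary 5.1, the quotient in (6.1) exceeds $\theta$ for all large $k\in J$. This proves (6.1). Since $r_k\to\infty$, inequality (1.2) fails for every $\kappa$. □

By Corollary 2.1, a feasible limit $x_*$ outside the nowhere dense set $E$ is stationary for $f$ on the feasible set itself. This remains true if $\nabla h$ vanishes identically on that set.

We can now characterize boundedness of the penalty parameter.

**THEOREM 6.3.** *Assume H.1–H.4. The following statements are equivalent.*

*(i) The sequence $\{r_k\}$ is bounded.*

*(ii) Every accumulation point $x_*$ of $\{x_k\}$ is feasible and has a neighborhood $U$ and a constant $\kappa$ such that*

$$f(x_k)+\kappa\|h(x_k)\|\ge f(x_*)\qquad\text{for all large } k \text{ with } x_k\in U. \tag{6.3}$$

*When they hold, every accumulation point is a KKT point.*

*Proof.* Theorem 6.1 shows that (i) implies (ii), with $\kappa=\bar r$, and also gives the last assertion.

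Suppose that (ii) holds and (i) fails. Take $x_*$ and $J$ as in Theorem 6.2. By (6.3), the quotient in (6.1) is eventually at most $\kappa/r_k$, which tends to zero. This contradicts (6.1). □

**COROLLARY 6.1.** *Assume H.1 and H.2. Suppose that each accumulation point $x_*$ lying in $Z$ is feasible and satisfies at least one of the following conditions:*

*(a) $x_*$ is calm, and H.3 and H.4 hold;*

*(b) the error bound (1.1) holds at $x_*$;*

*(c) $h$ is analytic near $x_*$, and Abadie's condition holds at $x_*$.*

*Then $\{r_k\}$ is bounded, and every accumulation point is a KKT point.*

*Proof.* Suppose that $\{r_k\}$ is unbounded. The derivation of (6.2) used only H.1 and H.2. So there are update iterates converging to some $x_*\in Z$ with $\nabla v(x_k)\to0$. Lemma 5.2 excludes (b) and (c), and Theorem 6.2(b) excludes (a). Hence $\{r_k\}$ is bounded, and Theorem 6.1 applies. □

**REMARK 6.1.** Condition (6.3) holds for any method that eventually decreases a fixed function $P_r$ and has feasible accumulation points. No such method can therefore keep its parameter bounded under a weaker condition on its iterates.

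The threshold is also sharp. Suppose that (1.2) holds with constant $\kappa$, and let $\theta\in(0,1)$. By Corollary 5.1, there is a neighborhood of $x_*$ in which no update occurs once $r_k\ge\kappa/\theta$.

## 7. Local convergence

This section checks that the penalty test does not interfere with fast convergence. The argument is the usual one for second-order corrections [16, Chapters 15 and 18].

Let $l(x,\lambda)=f(x)+\lambda^Th(x)$. We make the following hypotheses.

- **L.1)** The iterates converge to a feasible point $x_*$, and $\nabla h(x_*)$ has full column rank.
- **L.2)** Hypothesis H.1 holds, and $f$ and $h$ have Lipschitz second derivatives near $x_*$.

By Corollary 6.1(b) and Theorem 6.1, the parameter has a final value $\bar r$, and the unique multiplier $\lambda_*$ satisfies $\|\lambda_*\|\le\bar r$.

- **L.3)** The matrix $\nabla_x^2l(x_*,\lambda_*)$ is positive definite on $\ker\nabla h(x_*)^T$, and $\|\lambda_*\|\ne\bar r$.
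- **L.4)** For large $k$, the candidate is $\hat x_k=x_k+d_k-(\nabla h(x_k)^T)^+h(x_k+d_k)$. Here $d_k$ is the SQP step with $B_k=\nabla^2_xl(x_k,\lambda_k)$, and $\lambda_k$ is the least-squares multiplier at $x_k$.

**THEOREM 7.1.** *Under L.1–L.4, the iterates converge q-quadratically.*

*Proof.* For infeasible $x\to x_*$, we have
$$\|\nabla P_{\bar r}(x)\|\ge\sigma_{\min}(\nabla h(x_*))\,(\bar r-\|\lambda_*\|)-o(1).$$
Hence (3.1) fails near $x_*$, and all late iterations are ordinary.

Put $\epsilon_k=\|x_k-x_*\|$, which is positive for large $k$ because the algorithm does not stop. Since $\lambda_k-\lambda_*=O(\epsilon_k)$, Newton's estimate for the KKT system gives $x_k+d_k-x_*=O(\epsilon_k^2)$. The correction is then $O(\epsilon_k^2)$, and Taylor's formula gives $h(\hat x_k)=O(\epsilon_k^3)$. Consequently,
$$\hat x_k-x_*=O(\epsilon_k^2),\qquad P_{\bar r}(\hat x_k)-f(x_*)\le l(\hat x_k,\lambda_*)-f(x_*)+2\bar r\,v(\hat x_k)=O(\epsilon_k^3).$$

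For any fixed $c$, we have $P_{\bar r}\ge l(\cdot,\lambda_*)+cv^2$ near $x_*$. Taking $c$ large and using L.3 gives $P_{\bar r}(x_k)-f(x_*)\ge\beta\epsilon_k^2$ for some $\beta>0$. So, for large $k$,
$$P_{\bar r}(x_k)-P_{\bar r}(\hat x_k)\ge c_2\,[P_{\bar r}(x_k)-f(x_*)].$$

If $\hat x_k$ were rejected, then $x_{k+1}=x_k^C$, and Theorem 6.1 would give $P_{\bar r}(x_k^C)\ge f(x_*)$. The last display would then imply (3.4), a contradiction. Hence $x_{k+1}=\hat x_k$, and $\epsilon_{k+1}=O(\epsilon_k^2)$. □

## 8. Examples

**8.1. Classical updates can diverge at a calm point.** Let $f=0$ and $h(x)=x^3$. With $B_k=1$, the SQP step is $d=-x/3$, and its multiplier is $1/(9x)$. The ratio of the model increase $d^2/2$ to the predicted decrease of $|h|$ is $1/(18|x|)$. A rule that keeps $r$ above this ratio, or above the size of the multiplier, drives $r$ to infinity. Our parameter is bounded, by Corollary 6.1(a).

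**8.2. The power of $v$ in (3.1) cannot be lowered.** Replace $v(x)$ on the right-hand side of (3.1) by $v(x)^\alpha$, with $0<\alpha<1$. Take $f=0$ and $h(x)=x^j$ with $j(1-\alpha)>1$. For each fixed $r$, the modified test holds at all small $x\ne0$. With $q=1$, the parameter then diverges along any run that converges to the calm point $0$ without reaching it.

**8.3. Corollary 5.1 needs definability of $f$.** Let $h(x)=x^6$ and $f(x)=x^6\sin^2(1/x)$, with $f(0)=0$. The function $f$ is $C^2$ and nonnegative, so the origin is calm. For every $r$, the derivative
$$P_r'(x)=x^4\left[6x\left(r+\sin^2(1/x)\right)-\sin(2/x)\right]$$
has positive zeros tending to the origin. At these zeros, (3.1) holds and (5.5) fails.

**8.4. Stratified stationarity can be informative when the usual conditions are not.** Let $h(x)=(x_2^2,\,x_1x_2^2)$. The matrix $\nabla h$ is zero on the feasible line $x_2=0$ and is invertible off it. So every feasible point is a Fritz John point and an approximate KKT point, for every $f$.

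On the other hand, $\partial_1v/\partial_2v\to0$ as $x_2\to0$. For $q=1$, the whole set $F$ can therefore be taken as one stratum. Theorems 6.1 and 6.2 give $\partial_1f(x_*)=0$, which is the correct first-order condition.

**8.5. The set $E$ cannot be discarded when $q=1$.** Let $f=x_1+x_2$ and $h=x_1x_2$. Use the Euclidean trust region, start on the diagonal, and take $\hat x_k=x_k^C$. By symmetry and convexity, $s_k$ can be chosen on the diagonal.

At the point $(t,t)$ we have $P_r=r(t+1/r)^2-1/r$. Ordinary iterations do not increase $|t+1/r|$, and updates increase it by summable amounts. The iterates are therefore bounded.

The diagonal contains no KKT point, so $r_k\to\infty$ and the update iterates tend to the origin. Guignard's condition holds there, but $f$ has a feasible descent direction.

## 9. Concluding remarks

For definable data and bounded iterates, the test (3.1) keeps the penalty parameter bounded exactly when condition (ii) of Theorem 6.3 holds. Calmness can thus replace the constraint qualifications used for this purpose. When the parameter diverges, the update iterates still accumulate only at points that are stationary on strata determined by the constraints.

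The results have limits. We do not claim that the whole sequence converges, and we do not exclude infeasible accumulation points. In the unbounded case, the conclusions concern the update iterates only, and they give no information on $\nabla f$ at a stratum of dimension zero. In the bounded case, we prove first-order conditions only. We have not tested the algorithm numerically.

## REFERENCES

[1] R. ANDREANI, G. HAESER, AND J.M. MARTÍNEZ, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60 (2011), pp. 627-641.

[2] R. ANDREANI, J.M. MARTÍNEZ, AND B.F. SVAITER, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM J. Optim., 20 (2010), pp. 3533-3554.

[3] S. BASU AND A. MOHAMMAD-NEZHAD, *On the convergence of critical points on real algebraic sets and applications to optimization*, arXiv:2506.20565.

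[4] J. BOCHNAK AND S. ŁOJASIEWICZ, *A converse of the Kuiper-Kuo theorem*, in Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, 1971, pp. 254-261.

[5] J.V. BURKE, *Calmness and exact penalization*, SIAM J. Control Optim., 29 (1991), pp. 493-497.

[6] R.H. BYRD, N.I.M. GOULD, J. NOCEDAL, AND R.A. WALTZ, *On the convergence of successive linear-quadratic programming algorithms*, SIAM J. Optim., 16 (2005), pp. 471-489.

[7] R.H. BYRD, J. NOCEDAL, AND R.A. WALTZ, *Steering exact penalty methods for nonlinear programming*, Optim. Methods Softw., 23 (2008), pp. 197-213.

[8] M.V. DOLGOPOLIK, *A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods*, arXiv:2412.14269.

[9] L. VAN DEN DRIES AND C. MILLER, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497-540.

[10] M. EL-ALEM, *A global convergence theory for Dennis, El-Alem, and Maciel's class of trust-region algorithms for constrained optimization without assuming regularity*, SIAM J. Optim., 9 (1999), pp. 965-990.

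[11] M. EL HALLABI, *An exact penalty algorithm for nonlinear equality constrained optimization problems*, manuscript, Institut National des Postes et Télécommunications, Rabat.

[12] D. FERNÁNDEZ AND M.V. SOLODOV, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012), pp. 384-407.

[13] T. GLAD AND E. POLAK, *A multiplier method with automatic limitation of penalty growth*, Math. Programming, 17 (1979), pp. 140-155.

[14] C. KANZOW AND J. KRÜGER, *Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization*, arXiv:2606.25567.

[15] T.L. LOI, *Verdier stratifications and $(w_f)$-stratifications in o-minimal structures*, arXiv:math/9704232.

[16] J. NOCEDAL AND S.J. WRIGHT, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

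[17] S. SCHECHTMAN, *The gradient's limit of a definable family of functions admits a variational stratification*, arXiv:2402.08272.

[18] S. ZUO, Q. LIN, W. LIU, AND Y. XU, *First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization*, arXiv:2611.19887.
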